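# Removing Interference Bias from Marketplace Experiments under MNL Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the global treatment effect from one experiment in a market with $N$ listings, where customers follow the multinomial logit (MNL) model and bookings deplete supply. The standard designs are asymptotically unbiased only when supply or demand dominates, and the balanced case has remained open since Johari et al. (2022). We propose a listing-side design that paces each arm by counting no-purchases, building on the estimator of Liang, Mao and Wang (2023). Suppose the platform observes which of a fixed number of segments each customer belongs to, and can withhold a fraction of its listings. Then the plain difference in means has bias $O(\log N/N)$ and root mean squared error $O(N^{-1/2})$ at every market balance, under arbitrary unknown heterogeneity among listings. This error rate is optimal. In contrast, no estimator is uniformly consistent under ordinary customer-side, listing-side or two-sided randomization. When segments are hidden, we prove that no listing-side design attains the root-$N$ rate, and we give a slower design that remains consistent.

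**Keywords:** marketplace experiments, interference, multinomial logit, stockout, mean-field approximation

## 1. Introduction

Online marketplaces use experiments to decide which features to launch. The relevant quantity is the *global treatment effect* (GTE), the change in outcome when the whole market moves from control to treatment. In a booking market, an experiment distorts this quantity in two ways. Treated listings take customers from control listings, and treated customers take inventory from control customers.

Johari et al. (2022) formalized both distortions in a dynamic MNL model. They showed that randomizing customers is asymptotically unbiased when supply is abundant, and that randomizing listings is asymptotically unbiased when demand is abundant. Between these extremes, their two-sided design reduces the bias without removing it, and in their simulations lower bias comes with higher variance. This leaves a basic question. *Can an experiment that runs both conditions side by side have vanishing bias at every market balance, while keeping the $N^{-1/2}$ error of an ordinary A/B test?* To our knowledge, later work has not answered it.

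Our answer rests on an observation that Liang, Mao and Wang (2023) made for online assortment-inventory optimization. Keep only the purchases of one product and the no-purchases that occur while it is offered. The law of this subsequence does not depend on what else is displayed or sold out. They use this fact to estimate attraction parameters. We apply it to an entire experimental arm and use the count as a control signal. The count tells the platform how many customers the arm has effectively served in the counterfactual market where its condition applies everywhere. The platform hides the arm briefly whenever that number runs ahead of the real one.

We obtain four results. First, with $G$ observed customer segments, the resulting design has bias $O(G\log N/N)$ and error $O(N^{-1/2}+G\log N/N)$. It estimates no parameter and does not need the treatment effect to be small. Second, no design can improve on the rate $N^{-1/2}$. Third, the standard designs cannot be repaired by a better estimator. Fourth, when segments are hidden, the root-$N$ rate is impossible for listing-side designs, but consistency is still attainable.

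Sections 2 and 3 give the background and the model. Section 4 develops the design, Section 5 analyzes it, and Section 6 treats two extensions. Deferred proofs are in the Electronic Companion.

## 2. Literature Review

**Randomization in two-sided markets.** Two-sided randomization is due to Johari et al. (2022) and Bajari et al. (2023), and Li et al. (2022) compare the two one-sided designs. Chawla and Syrgkanis (2026) propose a double diagonal estimator that usually has lower bias in their simulations, and prove that it underestimates small effects. Johari and Murthy (2026) give conditions under which randomizing the short side removes the first-order bias. Farias et al. (2022) and Johari, Peng and Xing (2025) correct the estimator in general Markovian systems. Their bias bounds contain a term of second order in the size of the intervention. Several of these papers assume less about choice behavior than we do. None gives a bias that vanishes with $N$ at a fixed effect size and an intermediate balance.

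**Other remedies for interference.** Cluster randomization needs a market that separates into clusters (Holtz et al. 2025). Switchbacks need the market to forget its past (Hu and Wager 2022), which excludes a single selling season. Isolated submarkets (Liu et al. 2021) shrink every customer's assortment. Bright et al. (2022) and Munro (2025) exploit a known allocation mechanism. Closest in spirit are designs that control exposure through rankings (Ha-Thuc et al. 2020, Habibi et al. 2026). In our problem the correct exposure depends on unknown preferences and on counterfactual stockouts, so it must be found online.

**Counting and fluid approximation.** Agrawal et al. (2019) count purchases between no-purchases under a fixed assortment. Liang, Mao and Wang (2023) reverse the count so that it survives stockouts. They also tune a known quantity, the unit profit, to offset a complicated dependence on unknown ones. Exposure plays that role here. Our counters resemble the deficit counters of Shreedhar and Varghese (1996). That mean-field expectations are accurate to order $1/N$ goes back to Gast (2017). Section 6.2 borrows polynomial extrapolation from Cortez et al. (2022).

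## 3. Problem Formulation

### 3.1. The Market

Fix $\lambda,V\ge1$ and $R\ge0$. There are $N\ge\max\{V,3\}$ listings, and $M\le\lambda N$ customers arrive in sequence. Customer $t$ belongs to segment $g_t\in[G]$, where $G\le M$. The sequence $(g_t)$ is fixed but arbitrary, so demand may be nonstationary.

Each listing has its own finite state space and initial state. Vectors are indexed by pairs $j=(\text{listing},\text{state})$. Under condition $w\in\{0,1\}$, pair $j$ has attraction $v^w_{g,j}\in[0,V]$ for segment $g$, and booking it earns $r^w_{g,j}\in[0,1]$. Unavailable states have attraction zero. As in Johari et al. (2022), the outside option scales with the market, and we give it attraction $N$. A customer books a displayed listing with probability

$$\frac{\text{its attraction}}{N+\text{total displayed attraction}}.\tag{1}$$

A listing booked by segment $g$ changes state according to a stochastic matrix $A_g$. Then, before the next arrival, all listings move independently according to a stochastic matrix $P_t$. Both matrices have one block per listing. The diagonal entries of $P_t$ are at least $1-\rho_t$, where $\sum_t\rho_t\le R$. This covers stockouts, multi-unit inventories and random occupancy times.

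### 3.2. The Experimentation Problem

Let $\Pi^w$ be the expected total reward when every listing is displayed to every customer under condition $w$. The GTE is $\tau=(\Pi^1-\Pi^0)/N$.

The platform observes segments, choices and rewards. It does not know $v$, $A$ or $P$. A *design* decides, for each customer, which listings to display and under which condition. It is *listing-side* if each listing's condition is fixed before the first arrival.

We compare all processes with a deterministic fluid path. With $\circ$ denoting the entrywise product, define

$$D_g(y)=N+\langle y,v_g\rangle,\qquad f_g(y)=\frac{v_g\circ y}{D_g(y)}.$$

We drop $w$ when it is clear, and a subscript $t$ on $v,r,A,D,f$ stands for $g_t$. Let the row vector $x_1$ indicate the initial states, and set

$$x_{t+1}=\big(x_t+f_t(x_t)(A_t-I)\big)P_t.\tag{2}$$

Each block of $x_t$ is a probability vector, because $V\le N$. The fluid odds that customer $t$ books under global condition $w$ are $a_t^w=\langle x_t^w,v_t^w\rangle/N$. Our design has one parameter $\pi\in(0,1/2)$, which must satisfy an overlap condition.

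**Assumption 1.** There is $\delta>0$ such that $\min\{a_t^0,a_t^1\}\ge\pi(a_t^0+a_t^1)+\delta$ for all $t$.

If the odds are bounded away from zero and the treatment changes them by a factor of at most $\kappa$, then any $\pi<1/(1+\kappa)$ qualifies. For effects of up to 10%, one may take $\pi=0.47$. The design does not use $\delta$.

## 4. The Paced Design

### 4.1. Main Challenges

Each listing has its own parameters and is booked $O(1)$ times on average, so these parameters cannot be learned. We must instead give a random sample of listings the demand it would face if all its competitors shared its condition. That demand depends on which competitors would have sold out, in a market that is never observed.

### 4.2. Counting Counterfactual Customers

Consider an *arm*: a set that contains each listing independently with probability $\pi$, all under one condition. Let $Y_t$ have entry $1/\pi$ at the current state of each listing in the arm, and zero elsewhere. If customer $t$ books pair $j$ in the arm, let $J_t$ be $1/\pi$ times the $j$-th unit vector. Otherwise let $J_t=0$. Define the arm's *credit* by

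$$m_t=\begin{cases}1&\text{if the arm is displayed and customer }t\text{ books nothing},\\ 1/\pi&\text{if customer }t\text{ books a listing in the arm},\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 1.** Suppose the arm is displayed or hidden as a whole. Whatever else is displayed,
$$\mathbb E[J_t-m_tf_t(Y_t)\mid\text{past}]=0.$$

*Proof.* If the arm is hidden, both terms vanish. Otherwise let $D'$ be the denominator in (1). The conditional means of $J_t$ and $m_t$ are $v_t\circ Y_t/D'$ and $D_t(Y_t)/D'$. ∎

This is the invariance behind the counting estimator of Liang, Mao and Wang (2023). Per unit of credit, the rescaled arm is booked exactly as a full market in state $Y_t$ is booked by one customer. Interference changes only the speed at which credit accrues.

### 4.3. The Failure of Standard Designs

Two-sided randomization treats customers and listings independently with probabilities $p_C$ and $p_L$. It displays every listing and applies condition 1 only when both sides are treated. Customer-side randomization is the case $p_L=1$, and ordinary listing-side randomization is the case $p_C=1$.

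**Example 1.** Let $M=N$, with unit rewards and listings that are always available. Attractions equal 1 under control and 2 under treatment, so $\tau=2/3-1/2=1/6$. If half the listings are treated, the difference in means tends to $2/5$.

This example could be corrected by fitting two parameters. With heterogeneous listings, no correction exists.

**Proposition 1.** Fix $p_C,p_L\in(0,1]$ with $p_Cp_L<1$. There are $c,\pi,\delta>0$ such that, for all large even $N$, every estimator based on two-sided randomization has $\mathbb P(|\hat\tau-\tau|\ge c)\ge1/5$ on some instance. This instance has two observed segments, single-unit listings and $(\lambda,V,R)=(2,1,0)$, and it satisfies Assumption 1.

### 4.4. Proposed Design

By Lemma 1, it suffices to make each arm earn one credit per real customer in every segment. Withholding some listings lets both arms earn credit slightly too fast, and a counter then slows each arm to the correct speed.

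**Algorithm 1 (paced listing randomization).**

1. Assign each listing independently to arm 1 with probability $\pi$, to arm 0 with probability $\pi$, and otherwise to a holdout that is never displayed. Set $Q_g^w=0$ for all $g$ and $w$.
2. When customer $t$ arrives, display arm $w$ under condition $w$ if and only if $Q^w_{g_t}\ge0$.
3. Observe the choice, compute $m_t^w$ from (3), and add $1-m_t^w$ to $Q^w_{g_t}$ for both arms.
4. After the last customer, return $\hat\tau=(\text{reward of arm 1}-\text{reward of arm 0})/(\pi N)$.

**Example 1, continued.** Take $\pi=1/4$. While displayed, arm 1 receives about half a booking per no-purchase, and hence three credits per no-purchase. Its $N$ credits therefore bring about $N/6$ bookings, which rescale to $2/3$. Likewise, arm 0 receives about $N/8$ bookings, which rescale to $1/2$.

## 5. Error Analysis

### 5.1. Upper Bound

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies

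$$|\mathbb E\hat\tau-\tau|\le C\,\frac{G\log N}{N},\qquad \sqrt{\mathbb E(\hat\tau-\tau)^2}\le C\left(\frac1{\sqrt N}+\frac{G\log N}{N}\right).$$

The constant $C$ is bounded by a polynomial in $\lambda,V,R,1/\pi,1/\delta$ and $e^{\lambda V}$. The exponential can be omitted if rewards equal one and each listing simply becomes occupied when booked and available when released.

Thus the bias is $o(N^{-1/2})$ when $G=o(\sqrt N/\log N)$, and the estimator is consistent when $G=o(N/\log N)$. The proof also shows that the experiment earns $\pi(\Pi^0+\Pi^1)+O(G\log N)$ in expectation, which quantifies the cost of the holdout.

**Proof outline.** We linearize each arm around its fluid path. Lemma 1 splits the error into a martingale, a pacing term and a quadratic remainder. Summation by parts bounds the pacing term by the size of the counters. While both arms track their fluid paths, Assumption 1 gives the nonnegative counters a negative drift. While the counters stay small, both arms keep tracking. A stopping time joins these two statements. The details are in EC.1 and EC.2.

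### 5.2. Lower Bound

**Theorem 2.** Every design and estimator has root mean squared error at least $1/(48\sqrt N)$ on some single-segment instance that satisfies Assumption 1 with $\pi=\delta=1/4$.

*Proof.* Use Example 1 with treated attraction either $1$ or $1+\Delta$, where $\Delta=1/(2\sqrt N)$. The two GTEs differ by at least $\Delta/6$. For any display, the likelihood ratio of each choice lies in $[(1+\Delta)^{-1},1+\Delta]$. Each customer therefore contributes at most $\Delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the two experiments is below $1/2$. Hence, on one instance, the error is at least $\Delta/12$ with probability at least $1/4$. ∎

## 6. Extensions

### 6.1. Approximate MNL Choices and the Steady State

Suppose the conditional law of each choice among the displayed options is only within $\ell_1$ distance $\eta$ of (1). We prove Theorem 1 in this generality, with $C\eta$ added to both bounds.

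This covers the model of Johari et al. (2022). It has finitely many customer and listing types, Poisson arrivals at rates of order $N$, and exponential occupancy times, and all listings are initially available. Each customer applies the MNL rule to a random consideration set that includes available listings independently. Utilities and consideration probabilities are positive and may change under treatment.

**Corollary 1.** In that model, suppose customer types are observed. For any arrival and release rates there is $\pi>0$, independent of $N$ and of the horizon $T$, such that Algorithm 1 has the following properties on $[0,T]$.

- Its bias is $O(\log N/N)$.
- Its root mean squared error about the GTE for the realized arrivals is $O(N^{-1/2})$.
- The limit $\lim_{T\to\infty}\lim_{N\to\infty}\mathbb E\hat\tau/T$ equals the steady-state GTE.

### 6.2. Hidden Customer Segments

Johari et al. (2022) do not require customer types to be observed. Without them, Theorem 1 cannot hold, but the bias can still be made to vanish.

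**Theorem 3.** Suppose segments are not observed.

(a) For large $N$, every listing-side design and estimator has root mean squared error $\Omega(N^{-0.44})$ on some instance with $O(\log N)$ segments that satisfies Assumption 1 with $\pi=\delta=1/4$.

(b) For any $G$ and any $\eta\le N^{-1/2}$, there is a design with root mean squared error $O(N^{-c/\log\log N})$. The constants depend only on $\lambda,V,R$, and Assumption 1 is not needed.

## 7. Concluding Remarks

Under MNL choices, no-purchases provide a clock on which the arms of an experiment do not interfere. Matching that clock to real arrivals removes the asymptotic bias at every market balance and achieves the optimal error rate. This settles the question of Section 1 for platforms that observe customer segments and can withhold listings. For hidden segments, our upper and lower bounds do not match, and the optimal rate remains open. Confidence intervals and choice models that violate Lemma 1 are also left for future work.

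# Electronic Companion

Symbols introduced in EC.3–EC.5 are local to those sections.

## EC.1. Tracking the Fluid Path

Put $H=3e^{4\lambda V}$. In EC.1 and EC.2, $C$ denotes quantities bounded by a polynomial in $\lambda,V,R,1/\pi,1/\delta$ and $H$. An unmarked norm is the supremum norm.

A *sampled process* consists of $Y_t$ and $J_t$ as in Section 4.2, for some $\pi\in(0,1]$, together with credits $m_t\in[0,1/\pi]$ such that

$$\xi_t:=J_t-m_tf_t(Y_t)\quad\text{satisfies}\quad\|\mathbb E[\xi_t\mid\text{past}]\|_1\le2\eta/\pi.$$

Since $\|\xi_t\|_1\le2/\pi$, Lemma 1 shows that each arm is a sampled process. So is the market under a global condition, with $\pi=1$ and $m_t\equiv1$. Define

$$e_t=Y_t-x_t,\qquad Q_{g,t}=\sum_{s<t:\,g_s=g}(1-m_s),\qquad F=\sum_{t\le M}\langle J_t-f_t(x_t),r_t\rangle.$$

**Lemma 2.** Let $0<\varepsilon\le1/(4\lambda VH)$, $L\ge0$ and $b=L+\eta N$. Let $\sigma\in[M+1]$ be a random time such that $|\langle e_t,v_t\rangle|\le\varepsilon N$ for $t<\sigma$, and $\sum_g|Q_{g,t}|\le L$ for $t\le\sigma$.

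(a) For $2\le p\le N$,
$$K_p:=\max_{u\le M+1}\ \sup_{\|h\|\le1}\big\|\mathbf 1\{u\le\sigma\}\langle e_u,h\rangle\big\|_{L^p}\le C(\sqrt{pN}+b).$$

(b) If also $N\ge4$, $b\le N$ and $\mathbb P(\sigma\le M)\le C/N^2$, then $\|F\|_{L^2}\le C(\sqrt N+b)$ and $|\mathbb EF|\le C(1+b)$.

*Proof.* **Step 1: linearization.** For nonnegative $y,y'$ and any vector $k$, multiplying through by $D_g(y)$ verifies that

$$\langle f_g(y)-f_g(y'),k\rangle=\frac{\big\langle y-y',\ v_g\circ(k-\langle f_g(y'),k\rangle\mathbf 1)\big\rangle}{D_g(y)}.\tag{4}$$

Define $\Gamma_tk=v_t\circ(k-\langle f_t(x_t),k\rangle\mathbf 1)/D_t(x_t)$. Then $\|\Gamma_tk\|\le2V\|k\|/N$, and (4) gives

$$\langle f_t(Y_t)-f_t(x_t),k\rangle=\langle e_t,\Gamma_tk\rangle\left(1-\frac{\langle e_t,v_t\rangle}{D_t(Y_t)}\right).\tag{5}$$

**Step 2: decomposition.** Fix $u\le M+1$, $\|h\|\le1$ and $\beta\in\{0,1\}$. Define deterministic vectors backward from $h_u=h$ by

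$$k_t=\beta r_t+(A_t-I)P_th_{t+1},\qquad h_t=P_th_{t+1}+\Gamma_tk_t.$$

We have $\|k_t\|\le1+2\|h_{t+1}\|$ and $1+2\|h_t\|\le(1+4V/N)(1+2\|h_{t+1}\|)$. Hence $\|k_t\|$ and $1+2\|h_t\|$ are at most $H$.

Let $\zeta_t=Y_{t+1}-(Y_t+J_t(A_t-I))P_t$ be the transition noise, and let

$$d_t=J_t-f_t(x_t)=\xi_t+(m_t-1)f_t(Y_t)+\big(f_t(Y_t)-f_t(x_t)\big).$$

By (2), $e_{t+1}=(e_t+d_t(A_t-I))P_t+\zeta_t$. Therefore

$$\langle e_{t+1},h_{t+1}\rangle+\beta\langle d_t,r_t\rangle=\langle e_t,P_th_{t+1}\rangle+\langle d_t,k_t\rangle+\langle\zeta_t,h_{t+1}\rangle.$$

Substituting (5) and summing over $t<u$ yields

$$\langle e_u,h\rangle+\beta\sum_{t<u}\langle d_t,r_t\rangle=S+B+U+Z,\tag{6}$$

where

$$\begin{aligned}
B&=\sum_{t<u}\langle\mathbb E[\xi_t\mid\text{past}],k_t\rangle,\\
S&=\langle e_1,h_1\rangle+\sum_{t<u}\big(\langle\xi_t,k_t\rangle+\langle\zeta_t,h_{t+1}\rangle\big)-B,\\
U&=\sum_{t<u}(m_t-1)\langle f_t(Y_t),k_t\rangle,\\
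Z&=-\sum_{t<u}\langle e_t,\Gamma_tk_t\rangle\langle e_t,v_t\rangle/D_t(Y_t).
\end{aligned}$$

The definition of a sampled process gives $|B|\le C\eta N$.

**Step 3: the martingale.** Reveal the listing assignments one at a time. Then, for each customer, reveal the choice, the booking transition, and the $N$ spontaneous transitions. In this filtration $S$ is a mean-zero martingale with increments at most $4H/\pi$.

There are at most $N+2M$ increments from assignments, choices and bookings. Each spontaneous transition at time $t$ contributes conditional variance at most $\rho_tH^2/\pi^2$. The total conditional variance is thus at most $CN$.

For increments bounded by $a$ and total conditional variance at most $s^2$, Freedman (1975) gives $\mathbb P(|S|\ge y)\le2\exp(-y^2/(2s^2+2ay))$. Integrating this bound shows that $\|S\|_{L^p}\le C\sqrt{pN}$ for $p\le N$.

**Step 4: the pacing term.** For every $g$ and $t<u$, let

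$$\phi_{g,t}=\langle f_g(Y_t),\ \beta r_g+(A_g-I)P_th_{t+1}\rangle.$$

Then $|\phi_{g,t}|\le H$ and $U=\sum_g\sum_{t<u}(Q_{g,t}-Q_{g,t+1})\phi_{g,t}$. Note that $P_{t-1}h_t-P_th_{t+1}=(P_{t-1}-I)h_t+\Gamma_tk_t$. Together with (4), this gives

$$|\phi_{g,t}-\phi_{g,t-1}|\le2H\left(\rho_{t-1}+\frac{2V}N\right)+\frac{2VH}N\|Y_t-Y_{t-1}\|_1.$$

Let $W$ be the number of spontaneous state changes, so that $\sum_t\|Y_t-Y_{t-1}\|_1\le2(M+W)/\pi$. Since $Q_{g,1}=0$, summation by parts gives $|U|\le CL(1+W/N)$ on $\{u\le\sigma\}$.

The variable $W$ is stochastically dominated by a sum of independent Bernoulli variables with mean at most $NR$. Hence $\|W\|_{L^p}\le CN$ for $p\le N$, and $\|\mathbf 1\{u\le\sigma\}U\|_{L^p}\le CL$.

**Step 5: the remainder.** On $\{u\le\sigma\}$, each factor $|\langle e_t,v_t\rangle|/D_t(Y_t)$ in $Z$ is at most $\varepsilon$. Thus

$$\|\mathbf 1\{u\le\sigma\}Z\|_{L^p}\le M\varepsilon\,\frac{2VH}N\,K_p\le K_p/2.\tag{7}$$

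With $\beta=0$, equation (6) now gives $K_p\le C(\sqrt{pN}+b)+K_p/2$. Since $K_p$ is finite, (a) follows.

For (b), take $u=M+1$, $h=0$ and $\beta=1$, so the left side of (6) is $F$. We always have $|F|\le M/\pi$. Therefore

$$\|\mathbf 1\{\sigma\le M\}(F-S)\|_{L^2}\le\frac M\pi\,\mathbb P(\sigma\le M)^{1/2}+\|S\|_{L^4}\,\mathbb P(\sigma\le M)^{1/4}\le C.$$

On $\{\sigma=M+1\}$ we have $F-S=B+U+Z$, so Steps 2–4 and (7) give the $L^2$ bound. For the mean, we use $\mathbb ES=0$ and replace (7) by the Cauchy–Schwarz estimate

$$\mathbb E\big[\mathbf 1\{\sigma=M+1\}|Z|\big]\le M\cdot\frac{2VH}NK_2\cdot\frac VNK_2\le C\left(1+\frac{b^2}N\right)\le C(1+b).\qquad∎$$

## EC.2. Proof of Theorem 1

We may assume that $G\log N/N+\eta\le1/C_0$ for a sufficiently large polynomial $C_0$. Otherwise the theorem follows from $|\hat\tau-\tau|\le2\lambda/\pi$. Set

$$\varepsilon=\min\left\{\frac\delta2,\frac1{4\lambda VH}\right\},\qquad\gamma=\frac{\delta}{4(1+V)},\qquad\theta=8\gamma\pi^2,\qquad\ell=\frac1\pi+\frac{4\log N}\theta.$$

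Let $\sigma$ be the first $t\le M$ at which some arm has $|\langle e_t,v_t\rangle|>\varepsilon N$ or some counter exceeds $\ell$. If there is no such $t$, let $\sigma=M+1$. Counters never fall below $1-1/\pi$ and rise by at most one per step. So Lemma 2 applies to both arms with $L=G(\ell+1)$. We bound the two causes of stopping separately.

**(i) An arm leaves its fluid path.** Take $p=3\log N$. For large $C_0$ we have $p\le N$ and $b\le N$, and Lemma 2(a) gives $VK_p\le\varepsilon N/\mathrm e$. By Markov's inequality, for each arm and each $t$,

$$\mathbb P\big(t\le\sigma,\ |\langle e_t,v_t\rangle|>\varepsilon N\big)\le N^{-3}.$$

**(ii) A counter becomes large.** Suppose that $t<\sigma$ and arm $w$ is displayed. For both arms, $\hat a^w:=\langle Y_t^w,v_t^w\rangle/N$ is within $\delta/2$ of $a_t^w$. The denominator in (1) is at most $N(1+\pi(\hat a^0+\hat a^1))$, which is at most $N(1+V)$. Also $\eta\le\pi\gamma$ for large $C_0$. Assumption 1 then gives

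$$\mathbb E[m_t^w\mid\text{past}]\ge\frac{1+\hat a^w}{1+\pi(\hat a^0+\hat a^1)}-\frac\eta\pi\ge1+\frac{\delta}{2(1+V)}-\gamma=1+\gamma.$$

Since $m_t^w\in[0,1/\pi]$, Hoeffding's lemma yields

$$\mathbb E\big[e^{\theta(1-m_t^w)}\mid\text{past}\big]\le e^{-\theta\gamma+\theta^2/(8\pi^2)}=1.$$

For fixed $(w,g,s)$, consider the running sum of $1-m_t^w$ over times $s\le t<\sigma$ at which $g_t=g$ and arm $w$ is displayed. The exponential of $\theta$ times this sum is a supermartingale. So the sum ever exceeds $\ell-1$ with probability at most $N^{-4}$.

Now suppose $Q^w_{g,\sigma}>\ell$. Let $s$ be the first time from which this counter stays nonnegative through $\sigma$. Then $Q^w_{g,s}<1$, so the sum for $(w,g,s)$ exceeds $\ell-1$. There are at most $2GM\le2\lambda^2N^2$ such triples.

Combining (i) and (ii) gives $\mathbb P(\sigma\le M)\le C/N^2$. Lemma 2(b) therefore applies to both arms, with $b\le C(G\log N+\eta N)$.

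**(iii) Processes without pacing.** If $m_t\equiv1$, take $L=0$ and $\varepsilon=1/(4\lambda VH)$, and stop only for cause (i). The same argument, with no need for Assumption 1, gives

$$\|F\|_{L^2}\le C(\sqrt N+\eta N),\qquad|\mathbb EF|\le C(\log N+\eta N).\tag{8}$$

In particular, $\Pi^w$ is within $C(\log N+\eta N)$ of the fluid reward $\sum_t\langle f_t(x_t),r_t\rangle$. The rescaled reward of arm $w$ equals that fluid reward plus the arm's own $F$. Subtracting the two conditions proves both bounds.

**(iv) The constant for two-state listings.** We used $H$ only as an upper bound on $\|k_t\|$ and $1+2\|h_t\|$. In the two-state case, let $q_{t,i}=h_t(i,\text{available})-h_t(i,\text{occupied})$. Let $q'_i$ be $q_{t+1,i}$ times the probability that an occupied listing $i$ is not released at time $t$. On available states $k_{t,i}=\beta-q_i'$. Abbreviating $v=v_t$, $D=D_t(x_t)$ and $f=f_t(x_t)$, we obtain

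$$q_{t,i}=\left(1-\frac{v_i}D\right)q_i'+\frac{v_i}D\left(\sum_jf_jq_j'+\Big(1-\sum_jf_j\Big)\beta\right).$$

This is a convex combination, so $\|q_t\|\le2$. It follows that $\|k_t\|\le3$ and $\|h_t\|\le1+6\lambda V$. Thus $H=3+12\lambda V$ suffices. ∎

## EC.3. Proof of Proposition 1

**Construction.** Choose $b_0,b_1\in(0,1]$ such that

$$\kappa:=\frac{p_Cb_1}{1+(p_Lb_1+(1-p_L)b_0)/2}+\frac{(1-p_C)b_0}{1+b_0/2}\quad\text{differs from}\quad\kappa^*:=\frac{b_1}{1+b_1/2}.$$

If $p_C=1$, any $b_0\ne b_1$ works. Otherwise take $b_1=2b_0$ small, since then $\kappa^*-\kappa=(1-p_C)b_0+O(b_0^2)$.

Rewards equal one, and booked listings never return. Phase 1 has $\lfloor\gamma N\rfloor$ customers of segment 1, and phase 2 has $N$ customers of segment 2. A uniformly random half of the listings are *popular*. For segment 1, popular listings have attraction $b_w$ and the others have attraction zero.

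Let $u$ be the probability that a treated popular listing survives phase 1 of the experiment. Let $u^*$ be the fluid availability of a popular listing after phase 1 under global treatment. The treated share of popular listings concentrates at $p_L$, and denominators change by at most $\gamma N$ during phase 1. Hence

$$u=1-\gamma\kappa+O(\gamma^2)+o(1),\qquad u^*=1-\gamma\kappa^*+O(\gamma^2)+o(1).$$

Fix $\gamma\le1$ small enough that $|u-u^*|$ stays bounded away from zero, and put $\theta=u/(1+u)$.

For segment 2, all control attractions equal one. Treated attractions are independent Bernoulli variables with means $1/2+\epsilon(\mathbf 1\{\text{popular}\}-\theta)$. We compare the prior with $\epsilon=0$ to the prior with a small fixed $\epsilon\in(0,1/4]$.

**The effects are separated.** Under global treatment, the fluid odds at the start of phase 2 equal

$$\frac{1+u^*}4+\frac{\epsilon(u^*-u)}{2(1+u)}+o_P(1).$$

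During phase 2 they follow $a\mapsto a-a/(N(1+a))$, and bookings per listing equal the total decrease in $a$. The derivative of this decrease with respect to the initial odds is $1-\prod_t\big(1-\frac1{N(1+a_t)^2}\big)$, which lies in $[1-e^{-1/4},1]$.

No other part of the fluid GTE depends on $\epsilon$. By (8), the GTEs under the two priors concentrate at values at least $c'\epsilon$ apart. Every fluid availability is at least $(1-1/N)^{2N}$. So, with probability tending to one, all odds lie between a positive constant and one, and Assumption 1 holds for fixed $\pi$ and $\delta$.

**The data are close.** Let $n$ be the number of treated listings that survive phase 1, and let $n_1$ be the number of popular ones among them. The joint law of the treatment labels, the phase 1 choices and $n_1$ does not depend on $\epsilon$.

Given these, phase 2 depends on the instance only through the treated segment 2 attractions of the $n$ survivors. This vector is exchangeable, so it suffices to compare the laws of its sum.

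For independent Bernoulli variables with means $p_1,\dots,p_n$ and average $\bar p$, Ehm (1991) bounds the total variation distance between their sum and $\mathrm{Bin}(n,\bar p)$ by $\sum_i(p_i-\bar p)^2/((n+1)\bar p(1-\bar p))$. Here this is $O(\epsilon^2)$, and $\bar p-1/2=\epsilon(n_1-\theta n)/n$. By Pinsker's inequality, the distance from $\mathrm{Bin}(n,\bar p)$ to $\mathrm{Bin}(n,1/2)$ is $O(\epsilon|n_1-\theta n|/\sqrt n)$.

All unpopular listings survive, so $n\ge p_LN/4$ with probability tending to one. Also $\mathbb E[n_1-\theta n]=p_LN((1-\theta)u-\theta)/2=0$.

To bound the variance, fix the popular set and generate choices from independent Gumbel shocks. Consider two copies of the market. If a customer ranks the options identically in both, her choice cannot enlarge the symmetric difference of the available sets. Changing one customer's label and shocks thus affects at most two surviving listings. Changing one listing's label affects that listing and at most two others, because it is booked at most once in each copy. The Efron–Stein inequality gives $\mathrm{Var}(n_1-\theta n)=O(N)$.

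The two data laws are therefore within total variation distance $O(\epsilon)+o(1)$, which is below $1/2$ for small $\epsilon$. Under one of the priors, the error is at least $c'\epsilon/3$ with probability at least $1/4-o(1)$. Some instance satisfying Assumption 1 then attains probability $1/5$. ∎

## EC.4. Proof of Corollary 1

Condition on the arrivals and rescale each outside option to $N$. If release rates lie in $[\mu_-,\mu_+]$ with $\mu_->0$, we may take $R=\mu_+T$.

**Consideration sets.** Let the displayed available listings have utilities $u_i\le V$ and consideration probabilities $\alpha_i$. Put $v_i=\alpha_iu_i$ and $D=N+\sum_iv_i$. Listing $i$ is booked with probability $v_i\mathbb E[1/D_i]$, where $D_i$ is the denominator given that $i$ is considered. We have $|\mathbb ED_i-D|\le V$, $\mathbb E(D_i-D)^2\le NV^2$ and $D_i\ge N$. The identity

$$\frac1{D_i}-\frac1D=-\frac{D_i-D}{D^2}+\frac{(D_i-D)^2}{D^2D_i}$$

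gives $|\mathbb E[1/D_i]-1/D|\le2V^2/D^2$. Summing over the options shows that $\eta\le4V^2/N$.

**Overlap.** There is $\Lambda$, independent of $T$, such that every time window of length one contains at most $\Lambda N$ arrivals with probability $1-e^{-\Omega(N)}$. The complementary event contributes negligibly, since $|\hat\tau-\tau|\le2M/(\pi N)$ and $M$ is Poisson.

In (2), each listing follows a two-state chain that is booked with probability at most $V/N$ per arrival. It is available if it had no booking attempt in the last time unit and either its release clock rang or the experiment began in that unit. For $N\ge2V$, its fluid availability is thus at least $(1-e^{-\mu_-})e^{-2\Lambda V}$. Attractions of available listings are bounded below, so Assumption 1 holds with $\pi$ and $\delta$ independent of $N$ and $T$. Theorem 1 gives the first two claims.

**Steady state.** Theorem 2 of Johari et al. (2022) states that the scaled market converges in probability, uniformly on $[0,T]$, to the solution of their mean-field equation. Their Theorem 1 states that this solution converges to a unique steady state. The booking rate per listing is a bounded continuous function of the scaled state, up to $o(1)$. Averaging it over time under each global condition gives the last claim. ∎

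## EC.5. Proof of Theorem 3

**Part (a).** For some condition $w$, at most $N/2$ listings receive that condition with probability at least $1/2$. We condition on this event.

Take $M=N$, unit rewards and listings that are always available. Attractions under the other condition equal one. Under condition $w$, customer $t$ gives every listing attraction $b_t=(3+\cos\omega_t)/2$. The variables $e^{\mathrm i\omega_t}$ are independent and uniform on the $K$-th roots of $+1$ under one prior, and of $-1$ under the other. Assumption 1 holds with $\pi=\delta=1/4$.

For $s\in(0,1]$, put $a=3+2/s$ and $\varrho(s)=a+\sqrt{a^2-1}$. The Poisson kernel expansion gives

$$\frac1{1+sb_t}=\frac{2/s}{\sqrt{a^2-1}}\sum_{n\in\mathbb Z}(-\varrho(s))^{-|n|}e^{\mathrm in\omega_t}.$$

Only odd multiples of $K$ distinguish the two priors. Summing those terms, the absolute difference $\Delta(s)$ between the two means lies in $[\varrho(s)^{-K},5\varrho(s)^{-K}]$.

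Suppose a customer sees $qN$ listings under condition $w$ and $q'N$ under the other. If $q=0$, her choice is uninformative. Otherwise put $s=q/(1+q')\le1/2$. She books under condition $w$ with probability $1-\mathbb E[1/(1+sb_t)]\in[2s/3,1/2]$. Given whether she does so, her choice has the same law under both priors. Since $1/s\le\varrho(s)/2$, she contributes Kullback–Leibler divergence at most

$$3\Delta(s)^2/s=O\big((7+\sqrt{48})^{-2K}\big).$$

Choose the smallest $K$ for which $N$ times this bound is at most $1/4$. Then $K=O(\log N)$, and the prior means of $\tau$ differ by

$$\Delta(1)=\Omega(N^{-\beta}),\qquad\beta=\frac{\log(5+\sqrt{24})}{2\log(7+\sqrt{48})}<0.44.$$

Under each prior, $\tau$ has standard deviation $O(N^{-1/2})$, which is negligible in comparison. The testing argument of Theorem 2 completes the proof.

**Part (b).** Let $z_k=k/(K(K+1))$ for $k\in[K]$, so that $\sum_kz_k=1/2$. Assign every listing and every customer independently to a cell $(w,k)$ with probability $z_k$. Customers see only the listings in their own cell, under condition $w$.

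Fix $w$, and let $\Phi(z)$ be the fluid reward per listing when all attractions are multiplied by $z$. Under exact MNL choices, a cell with probability $z$ satisfies

$$\mathbb E[J_t\mid\text{past}]=\frac{zv_t\circ Y_t}{N+\langle Y_t,zv_t\rangle},$$

and approximate choices change this by at most $\eta$ in $\ell_1$. The cell is therefore a sampled process with $\pi=z$, $m_t\equiv1$ and attractions $zv$. By (8), its reward divided by $z_kN$ estimates $\Phi(z_k)$ with error $\mathrm{poly}(K)N^{-1/2}$. Also $\Pi^w/N=\Phi(1)+O(N^{-1/2})$. It remains to extrapolate to $z=1$.

Let $\kappa=e^{-16\lambda V}/(2V)$, and take $z_0\in[0,1]$ and complex $z$ with $|z-z_0|<\kappa$. Write $d_t=2\|x_t(z)-x_t(z_0)\|_1+\kappa N$. The numerators of $f_t$ along the two paths differ by at most $Vd_t$ in $\ell_1$.

While $Vd_t\le N/2$, the complex denominator has modulus at least $N/2$, and the two values of $f_t$ differ by at most $4Vd_t/N$. Then (2) gives $d_{t+1}\le(1+16V/N)d_t$. Since $d_1=\kappa N$, induction shows that $Vd_t\le N/2$ throughout. Hence $\Phi$ is holomorphic and bounded by $3\lambda$ on $\Omega=\{z:\operatorname{dist}(z,[0,1])<\kappa\}$.

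Let $\psi$ map $\Omega$ conformally onto the unit disk with $\psi(0)=0$. Interpolate the $K$ estimates at the nodes $\psi(z_k)$ by a polynomial of degree $K-1$, evaluate it at $\psi(1)$, and take the real part. The nodes have modulus $O(1/K)$ and are at least $c/K^2$ apart, so the interpolation weights are at most $(CK^2)^K$.

Fix $\varrho\in(|\psi(1)|,1)$. For exact values, Hermite's remainder formula on the circle of radius $\varrho$ bounds the interpolation error by

$$C\left(\frac{|\psi(1)|+C/K}{\varrho-C/K}\right)^K=O(e^{-cK}).$$

With $K=\lfloor\log N/(8\log\log N)\rfloor$, the sampling noise contributes at most $N^{-1/4+o(1)}$. The total error is $O(N^{-c/\log\log N})$. Subtracting the estimates for the two conditions proves the claim. ∎
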